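# Multinomial Random Forest: A Sharp Threshold between Greediness and Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

The multinomial random forest (MRF) of Li et al. replaces the greedy split by two softmax draws, with a parameter $B_1$ for the split feature and a parameter $B_2$ for the split value. It is consistent when these parameters are fixed, and it becomes greedy as they grow. We determine how fast they may grow. With at least three features and minimum leaf size $k\ge(\log n)^7$, the threshold for universal consistency is
$$2B_1+B_2=4\log\log(n/k),$$
up to an additive $O(\log\log\log(n/k))$. Below it, the MRF is consistent for every distribution with atomless features. Above it, there is a fixed distribution with uniform features, continuous class probabilities and Bayes risk near $0$ on which the error is infinitely often near $1/2$, for any number of trees. With one or two features, no threshold of this order exists.

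## 1 Introduction

Random forests [2] choose their splits greedily, and this makes their consistency hard to establish. Several variants [3, 4, 5] obtain a proof by adding randomness to the splits, at a cost in accuracy. The MRF [1] reduces that cost by drawing splits from softmax distributions over normalized impurity decreases. Its consistency theorem treats $B_1$ and $B_2$ as constants. Its experiments, however, favor large values, and the greedy rule is the limit $B_1,B_2\to\infty$.

How close to this limit can a consistent MRF come? We show that the answer is governed by
$$L=\log(n/k),\qquad \Lambda=L\,e^{-B_1/2-B_2/4}.$$

The exponent $1/4$ is not the one that the usual argument suggests. A cut near the middle of a node can have probability of order $e^{-B_2/2}$, which suggests the exponent $1/2$. But cuts near an end also make progress. If the best cuts fill a window of relative width $\delta$ at one end, a draw either removes a fraction $\delta$ of the node, or misses the window with probability about $e^{-B_2/2}/\delta$. The sum is smallest at $\delta=e^{-B_2/4}$. Our main task is to build one distribution that forces nearly this worst case along the whole path from root to leaf, despite sampling noise and the randomness of earlier cuts.

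This work makes three contributions. **1)** We prove that $\Lambda\to\infty$ implies universal consistency. **2)** We prove a lower bound that matches up to a factor $(\log L)^4$ in $\Lambda$. For large leaves, the separate limits on $B_1$ and $B_2$ persist even for $C^\infty$ class probabilities. **3)** We show that three features are necessary for this lower bound.

## 2 Related Work

### 2.1 Consistent Random Forests

Li et al. [1] prove consistency for fixed $B_1,B_2$, assuming a positive density and a continuity condition on the law of the split points. Their bound shrinks a side of a node by a factor $1-ce^{-B_1-2B_2}$ per level. Chen et al. [6] study strong consistency of a related forest, again with fixed parameters. The standard conditions for general trees [7, 8, 9] bound the feature probabilities and the balance of the splits below by constants. Results for greedy splits restrict the target instead, through additivity [10, 11] or an impurity decrease condition [12, 13]. We know of no earlier bound, in either direction, on the admissible growth of $B_1$ and $B_2$.

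Two known ideas enter our positive results. Tracking the side lengths of the node of a random point comes from the analysis of median trees [14, Chapter 20]. Bounding a covariance by the best impurity decrease is due to Klusowski and Tian [11].

### 2.2 Failures of Greedy Splitting

The closest lower bound is the example of Biau, Devroye and Lugosi [3], in which infinitely many stripes keep a greedy tree away from a checkerboard. Blum et al. [13] discuss $(x_1-\frac12)(x_2-\frac12)+x_3$, in which an additive feature hides an interaction. We borrow both devices. These examples concern exact maximization and do not say how much randomness defeats them. The end cuts in our example are caused by signal, unlike the noise-driven end cuts studied in [15].

## 3 Multinomial Random Forests

### 3.1 Training Set Partition

The training set consists of $2n$ independent copies of $(X,Y)\in[0,1]^D\times\{1,\dots,K\}$. The law $\mu$ of $X$ has atomless marginals. For each of $t$ trees, the set is divided at random into $n$ **structure points** and $n$ **estimation points**, as in the experiments of [1].

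### 3.2 Tree Construction

Consider a node with $m\ge2$ structure points. The candidate values $v$ for feature $j$ are the $m-1$ smallest values of that feature among these points. The children are $\{x_j\le v\}$ and $\{x_j>v\}$. Let $I_j(v)$ be the impurity decrease on the structure points.

To *normalize* a vector, map its minimum to $0$ and its maximum to $1$ affinely. A constant vector is mapped to $0$. The split is drawn in two steps.

- Normalize $(\max_vI_j(v))_j$ and draw $j$ from the softmax of $B_1/2$ times the result.
- Normalize $(I_j(v))_v$ and draw $v$ from the softmax of $B_2/2$ times the result.

If a child would have fewer than $k$ estimation points, the split is *rejected* and the node is a leaf. A node with one structure point is also a leaf. This enforces the leaf size required in the text and the consistency proof of [1], whose pseudo-code tests only the parent. The *unpruned tree* is the tree grown without rejections. It is independent of the estimation points.

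### 3.3 Prediction

Let $\mathcal N(x)$ be the leaf containing $x$, and let $\hat\eta_y(x)$ be the fraction of its estimation points with label $y$. The tree votes for $y$ with probability proportional to $e^{B_3\hat\eta_y(x)/2}$. The forest returns a label with the most votes.

All parameters are deterministic functions of $n$. Throughout, as in [1],
$$k\to\infty,\qquad k/n\to0,\qquad B_3\to\infty .$$
The number of trees $t\ge1$ is arbitrary. Theorem 1 holds for any impurity. Theorems 2 and 3 use the Gini index.

## 4 Consistency and Inconsistency Theorems

All omitted proofs are in the Appendix. Positive constants $c,C$ depend only on $D$ and $K$, and in Section 4.2 also on $\varepsilon$. We take $n$ sufficiently large.

### 4.1 Consistency

#### 4.1.1 Preliminaries

**Definition 1.** Let $R_n$ be the error probability of the forest and $R^*$ the Bayes risk. The MRF is *universally consistent* if $R_n\to R^*$ for every $K$ and every distribution as in Section 3.1.

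Write $\eta_y(x)=\Pr(Y=y\mid X=x)$ and $\bar\eta_y(A)=\Pr(Y=y\mid X\in A)$.

**Lemma 1** (Vapnik–Chervonenkis bounds; see [16, Sections 3 and 5]). *Let $S$ range over the events $\{X\in A\}$ and $\{X\in A,Y=y\}$, with $A$ a rectangle. The empirical measure $P_n$ of $n$ independent points satisfies $\mathbb E\sup_S|P_n(S)-P(S)|\le C/\sqrt n$. With probability at least $1-1/n$, for all $S$,*
$$|P_n(S)-P(S)|\le C\Big(\sqrt{P(S)\log n/n}+\log n/n\Big).\tag{1}$$

**Lemma 2.** *For all $B_1,B_2,t$,*
$$R_n-R^*\le C\Big(\sum_y\mathbb E\big|\eta_y(X)-\bar\eta_y(\mathcal N(X))\big|+k^{-1/2}+B_3^{-1}\Big).$$

#### 4.1.2 Sketch Proof of the Consistency

By Lemma 2, it suffices to show that leaves become small. There are two steps: **(1)** the smaller child has expected relative size at least $ce^{-B_2/4}$, and **(2)** this progress accumulates over a number of levels proportional to $L$.

**Lemma 3.** *Given any node with $m\ge 2$ structure points and any selected feature, the rank $r$ of the drawn value satisfies*
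$$\mathbb E\,\frac{\min(r,m-r)}m\ge\frac18e^{-B_2/4}.$$

**Lemma 4.** $\mathbb E\operatorname{diam}\mathcal N(X)\le Ce^{-c\Lambda}$.

**Theorem 1.** *If $2B_1+B_2-4\log L\to-\infty$, then the MRF is universally consistent. Moreover, if every $\eta_y$ is $1$-Lipschitz, then*
$$R_n-R^*\le C\big(e^{-c\Lambda}+k^{-1/2}+B_3^{-1}\big).$$

### 4.2 Inconsistency

#### 4.2.1 The Distribution

Let $D\ge3$ and $0<\varepsilon<1/8$. Let $X$ be uniform on $[0,1]^D$, and let $Y\in\{-1,1\}$ have conditional mean
$$f(x)=(1-3\varepsilon)\psi(x_1)\psi(x_2)+2\varepsilon+\frac\varepsilon D\Big(u(x_1)+u(x_2)+\sum_{j\ge3}w(x_j)\Big).\tag{2}$$
The functions $\psi,w,u$ defined below are bounded by $1$ in absolute value, so $|f|\le1$.

**The interaction.** The function $\psi$ is $C^\infty$, is supported in $(\varepsilon,1)$ and has integral $0$. It satisfies $|\psi|=1$ outside a set of measure $2\varepsilon$.

Call a node *intact* if its first two sides both contain $(\varepsilon,1]$. In an intact node, the first term of (2) has conditional mean zero given any single feature. It therefore affects no population impurity decrease.

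**The decoys.** Features $3,\dots,D$ are called *decoys*. Their role is to use up the sample in $O(L)$ splits. We treat two cases, each with a signal level $\kappa$.

| Case | Leaf size | $w(z)$ | $\kappa$ |
|---|---|---|---|
| Continuous | $k\ge(\log n)^7$ | $\frac12\sum_{\ell\ge1}\ell^{-2}\cos(128^\ell z)$ | $L^{-2}$ |
| Smooth | $k\ge n^\gamma$ for a fixed $\gamma>2/D$ | $z$ | $e^{-L/(D-2)}$ |

In both cases the noise level $\sigma=\sqrt{(\log n)/k}$ satisfies
$$\sigma\le\kappa/L\le L^{-3}.\tag{3}$$
In the smooth case this follows from $\sigma/\kappa\le\sqrt{\log n}\;n^{-(\gamma-2/D)/2}$.

**The stripes.** The function $u$ keeps the cuts on features 1 and 2 inside $[0,\varepsilon)$. Fix a nonzero $C^\infty$ function $\phi$ supported in $(0,1)$, with $|\phi|\le1$ and integral $0$. Put $c_\phi=\max_z|\int_0^z\phi|$ and $H=\lceil(72/c_\phi)^2\rceil$. For $i\ge0$, let
$$\delta_i=\frac{c_*}{(i+i_*)\log^2(i+i_*)},\qquad z_i=\sum_{l<i}\delta_l .$$
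Here $i_*$ is so large that $\delta_{i+4H}\ge\delta_i/2$ for all $i$, and $c_*$ is chosen so that $\sum_i\delta_i=\varepsilon$.

*Stripe $i$* is the interval $[z_i,z_{i+1})$. Set
$$u(z)=\alpha_i\,\phi\big((z-z_i)/\delta_i\big)\ \text{ on stripe } i,\qquad u=0\ \text{ on }[\varepsilon,1].\tag{4}$$
The amplitudes will satisfy $\alpha_0=1$, $\alpha_i/2\le\alpha_{i+1}\le\alpha_i$ and $\alpha_i\to0$. In particular, $u$ is continuous. We also allow $u\equiv0$.

#### 4.2.2 Sketch Proof of the Inconsistency

There are four steps: **(1)** empirical scores track population scores, **(2)** the best decoy yields balanced cuts, **(3)** a cut on feature 1 or 2 usually advances by about one stripe, and **(4)** the tree stops before any cut leaves the stripes.

Suppose a split gives its children relative masses $p,1-p$ and label means $m_l,m_r$. Define its *gain* by
$$g(v)=\sqrt{p(1-p)}\,|m_l-m_r|.$$
Let $\hat g$ be the same quantity on the structure points, with $\hat g=0$ if a child is empty. The Gini decrease is $\hat g^2/2$. For a given node and feature, put $M=\sup_vg(v)$. Let $\mathcal E$ be the event that (1) holds for both halves of the sample.

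**Lemma 5.** *On $\mathcal E$, the following hold for every node and every feature.*

*(a) The node has volume at least $k/(2n)$. The mean label of its estimation points is within $C\sigma$ of the population mean.*

*(b) We have $\sup_v|\hat g(v)-g(v)|\le C\sigma$. The fraction of candidates in any subinterval of the side is within $C\sigma$ of its relative length.*

*(c) Suppose $\sigma\le cM$ and $\inf_Ug^2-\sup_Vg^2\ge\chi M^2$, where $\chi\ge1/4$ and $U$ contains a candidate. Let $\#$ count candidates. Then for every $b\in[0,B_2/2]$,*
$$\Pr(v\in V)\le\frac{\#V}{\#U}\,e^{-b(\chi-C\sigma/M)}\,\Pr(v\in U).$$

**Lemma 6.** *On $\mathcal E$, in every intact node, the largest empirical gain of a decoy is at least $c\kappa$. If a decoy attaining it is selected, then with probability at least $c$ the cut is* balanced, *meaning that each child receives at least a fixed fraction $\tau_0>0$ of the volume.*

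**Lemma 7.** *Let $u$ be as in (4). Consider feature 1 or 2 in an intact node, and suppose that the left end $a$ of its side lies in stripe $i$. Write $\xi=(v-a)/\delta_i$. Then*
$$c\alpha_i\sqrt{\delta_i}\le M\le C\alpha_i\sqrt{\delta_i},\qquad g(v)^2\le\frac H4M^2\min(\xi,1/\xi).$$
*For every $\theta\in(0,1)$, we have $g\ge(1-\theta)M$ on an interval of length $c\theta\delta_i$.*

The last assertion matters because a softmax responds to the number of nearly optimal candidates as well as to their scores. To combine the lemmas, define
$$\theta=\frac1{\log L},\qquad h=\Big\lceil\log_2\frac1{\theta\kappa}\Big\rceil,\qquad N=\frac{h+Le^{-B_1/2}}\theta,\qquad Q=(\varepsilon,1]^2\times[0,1]^{D-2}.$$

**Lemma 8.** *Suppose that along a subsequence either (I) $Le^{-B_1/2}\to0$, or (II) $e^{B_2/4}\ge N/\theta^2$. Then there is a function $u$, not depending on $n$, such that along a further subsequence*
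$$\sup_{x\in Q}\Pr\big(\mathcal N(x)\text{ is not intact}\big)\to0 .$$
*In the smooth case, $u$ is $C^\infty$.*

**Theorem 2.** *Let $D\ge3$ and $0<\varepsilon<1/8$.*

*(a) Suppose $k\ge(\log n)^7$ and*
$$\limsup_{n\to\infty}\big(2B_1+B_2-4\log L-16\log\log L\big)=\infty .$$
*Then there is a two-class distribution with uniform $X$ and continuous class probabilities such that, for every choice of the numbers of trees,*
$$R^*\le5\varepsilon\qquad\text{and}\qquad\limsup_{n\to\infty}R_n\ge\tfrac12-4\varepsilon .$$

*(b) Suppose $k\ge n^\gamma$ for a fixed $\gamma>2/D$. Suppose also that $B_1-2\log L$ or $B_2-4\log L-12\log\log L$ is unbounded above. Then the same conclusion holds with $C^\infty$ class probabilities.*

### 4.3 One or Two Features

The example uses two features for the interaction and at least one as a decoy. No example with fewer features can give the same threshold.

**Theorem 3.** *If $D\le2$ and $B_2\le L/4$, then the MRF is universally consistent for every sequence $B_1$.*

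## 5 The Effect of Hyper-parameters

Let $D\ge3$ and $k\ge(\log n)^7$, and take $B_1=b_1\log L$ and $B_2=b_2\log L$. By Theorems 1 and 2, the MRF is universally consistent if $2b_1+b_2<4$, and it is not if $2b_1+b_2>4$.

The two parameters therefore share one budget, and greediness in the feature costs twice as much as greediness in the value. Neither kind of randomness can replace the other. Even uniform feature selection ($B_1=0$) does not permit $b_2>4$. For the choice $B_1=B_2$ used in [1], the threshold is $\frac43\log\log(n/k)$.

## 6 Conclusion

The consistency theorem of [1] extends to growing parameters up to $2B_1+B_2=(4+o(1))\log\log(n/k)$, and no further. Three cases remain open:

- the window of width about $16\log\log L$ between Theorems 1 and 2;
- the lower bound for leaves smaller than $(\log n)^7$;
- the joint boundary in $(B_1,B_2)$ for smooth targets.

Our results concern the stopping rule of Section 3.2. We do not analyze variants that remove inadmissible candidates before drawing.

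## References

[1] Y. Li, J. Bai, J. Li, Y. Xue, Y. Jiang, C. Li, S. Xia. Multinomial random forest: Toward consistency and privacy-preservation. arXiv:1903.04003.

[2] L. Breiman. Random forests. *Machine Learning*, 2001.

[3] G. Biau, L. Devroye, G. Lugosi. Consistency of random forests and other averaging classifiers. *JMLR*, 2008.

[4] M. Denil, D. Matheson, N. de Freitas. Narrowing the gap: Random forests in theory and in practice. *ICML*, 2014.

[5] Y. Wang, S.-T. Xia, Q. Tang, J. Wu, X. Zhu. A novel consistent random forest framework: Bernoulli random forests. *IEEE TNNLS*, 2018.

[6] J. Chen, X. Wang, F. Lei. Data-driven multinomial random forest: A new random forest variant with strong consistency. arXiv:2211.15154.

[7] N. Meinshausen. Quantile regression forests. *JMLR*, 2006.

[8] S. Wager, S. Athey. Estimation and inference of heterogeneous treatment effects using random forests. *JASA*, 2018.

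[9] M. Bladt, R. F. Lemvig. Consistency of honest decision trees and random forests. arXiv:2601.14991.

[10] E. Scornet, G. Biau, J.-P. Vert. Consistency of random forests. *Annals of Statistics*, 2015.

[11] J. Klusowski, P. Tian. Large scale prediction with decision trees. *JASA*, 2024.

[12] C.-M. Chi, P. Vossler, Y. Fan, J. Lv. Asymptotic properties of high-dimensional random forests. *Annals of Statistics*, 2022.

[13] R. Blum, M. Hiabu, E. Mammen, J. T. Meyer. Consistency of random forest type algorithms under a probabilistic impurity decrease condition. arXiv:2309.01460.

[14] L. Devroye, L. Györfi, G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[15] M. Cattaneo, J. Klusowski, P. Tian. On the pointwise behavior of recursive partitioning and its implications for heterogeneous causal effect estimation. arXiv:2211.10805.

[16] S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.

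# Appendix

## A Omitted Proofs

Let $\Delta$ be the sum of $\sup_S|P_n(S)-P(S)|$ over the two halves of the sample. By Lemma 1, $\mathbb E\Delta\le Ce^{-L/2}$. Put $\beta=e^{B_2/4}$, so that the softmax weights of split values lie in $[1,\beta^2]$.

A rejected split has a child with fewer than $k+n\Delta$ structure points. At most $2(k+n\Delta)$ candidates per feature have this property. Hence, given the data, at a node with $m\ge2$ structure points,
$$\Pr(\text{rejection})\le4\beta^2(k+n\Delta)/m.\tag{5}$$

### A.1 The Proof of Lemma 2

The regret of label $y$ at $x$ is $\max_{y'}\eta_{y'}(x)-\eta_y(x)\ge0$. The winning label has at least $t/K$ votes. So the excess risk of the forest is at most $K$ times that of one tree.

A label with $\max_{y'}\hat\eta_{y'}-\hat\eta_y=s$ is drawn with probability at most $e^{-B_3s/2}$, and $se^{-B_3s/2}\le1/B_3$. Hence one tree has excess risk at most
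$$K/B_3+2\sum_y\mathbb E|\hat\eta_y(X)-\eta_y(X)|.$$
It remains to show that $\mathbb E|\hat\eta_y(X)-\bar\eta_y(\mathcal N(X))|\le C/\sqrt k$.

Condition on $X$ and the unpruned tree. The nodes containing $X$ form a nested chain that is independent of the estimation points. Let $n_A$ count the estimation points in $A$, and let $n_{A,y}$ count those with label $y$. For $i\ge0$, let $Z_i$ be the maximum of
$$|n_A-\mathbb En_A|+|n_{A,y}-\mathbb En_{A,y}|$$
over the nodes of the chain with $n\mu(A)\le2^ik$, or $0$ if there are none. Because the nodes are nested, symmetrization turns each supremum into a maximum of partial sums of independent signs. Doob's inequality then gives $\mathbb EZ_i\le8\sqrt{2^ik}$.

For the leaf $A$, take the least $i\ge0$ with $n\mu(A)\le2^ik$. Since $n_A\ge k$,
$$\Big|\frac{n_{A,y}}{n_A}-\bar\eta_y(A)\Big|\le\frac{Z_i}{\max(n_A,n\mu(A))}\le\frac{Z_i}{2^{i-1}k}.$$
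Summing the expectations of the right side over all $i$ gives $C/\sqrt k$. ∎

### A.2 The Proof of Lemma 3

Let $\omega_r\in[1,\beta^2]$ be the weights and $\Omega$ their sum. Put $\rho_r=\min(r,m-r)/m$ and $S=\sum_r\omega_r\rho_r$. First,
$$S\ge\sum_r\rho_r=\lfloor m^2/4\rfloor/m\ge m/8.$$
Next, put $\tau=\Omega/(4m\beta^2)$. At most $2\tau m$ ranks have $\rho_r\le\tau$, and their total weight is at most $\Omega/2$. Hence
$$S\ge\tau\Omega/2=\Omega^2/(8m\beta^2).$$
Multiplying the two bounds gives $S/\Omega\ge1/(8\beta)$. ∎

### A.3 The Proof of Lemma 4

We may assume $\Lambda\ge1$, so that $\beta\le L$. Put $d_0=\lfloor L/10\rfloor$ and condition on the data. Let $Z$ be a uniformly chosen structure point, and let $A_d$ be its node at depth $d$ of the unpruned tree.

Let $F_d$ be the event that each of $A_0,\dots,A_{d-1}$ contains at least $n4^{-d_0}\ge2$ structure points. There are fewer than $2^{d_0}$ nodes of depth below $d_0$, so $\Pr(F_{d_0}^c)\le2^{-d_0}$.

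Let $\ell_j(A)$ be the length of side $j$ of $A$. Given the path up to $A_d$, the point $Z$ is uniform among the $m$ structure points of $A_d$. Suppose a cut of rank $r$ on feature $j$ divides the length $\ell$ into $\ell'$ and $\ell-\ell'$. The expected new length is
$$\frac rm\ell'+\frac{m-r}m(\ell-\ell')\le(1-\rho_r)\ell.$$
Feature $j$ has probability at least $e^{-B_1/2}/D$. By Lemma 3,
$$\mathbb E\big[\ell_j(A_{d+1})\mathbf 1_{F_{d+1}}\big]\le\Big(1-\frac\Lambda{8DL}\Big)\mathbb E\big[\ell_j(A_d)\mathbf 1_{F_d}\big].$$

By (5), the probability that $F_{d_0}$ holds and one of the first $d_0$ splits is rejected is at most $4d_0L^24^{d_0}(e^{-L}+\Delta)$.

Now truncate the actual tree at depth $d_0$. It has at most $2^{d_0}$ cells, so replacing $Z$ by $X$ changes the expected cell diameter by at most $C2^{d_0}\Delta$. Further splits only reduce diameters. Averaging over the data gives
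$$\mathbb E\operatorname{diam}\mathcal N(X)\le C\big(e^{-c\Lambda}+2^{-d_0}+L^34^{d_0}e^{-L/2}\big).$$
The last two terms are at most $Ce^{-cL}$, and $\Lambda\le L$. ∎

### A.4 The Proof of Theorem 1

The hypothesis says that $\Lambda\to\infty$. Averaging over leaves is a contraction in $L^1(\mu)$. So for every Lipschitz function $\tilde\eta$,
$$\mathbb E|\eta_y(X)-\bar\eta_y(\mathcal N(X))|\le2\|\eta_y-\tilde\eta\|_{L^1(\mu)}+\operatorname{Lip}(\tilde\eta)\,\mathbb E\operatorname{diam}\mathcal N(X).$$
Lipschitz functions are dense in $L^1(\mu)$. Both claims now follow from Lemmas 2 and 4. ∎

### A.5 The Proof of Lemma 5

Every node has at least $k$ estimation points, and $k/\log n\to\infty$. So (a) follows from (1).

Consider a subrectangle of a node, with relative volume $p$, containing a fraction $\hat p$ of the node's structure points. By (1) and (a),
$$|\hat p-p|\le C(\sigma\sqrt p+\sigma^2).$$
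This gives the candidate counts in (b), since omitting the largest point changes a fraction by $O(1/k)$.

For the gain, assume by symmetry that $p\le1/2$, and fix a large constant $C_0$.

- If $p\le C_0\sigma^2$, then both $g\le2\sqrt p$ and $\hat g\le2\sqrt{\hat p}$ are $O(\sigma)$.
- Otherwise, (1) shows that the two label means have errors $O(\sigma/\sqrt p)$, and that $\sqrt{p(1-p)}$ has error $O(\sigma)$. So $|\hat g-g|\le C\sigma$.

For (c), part (b) shows that $\hat g^2$ is larger on $U$ than on $V$ by at least $\chi M^2-C\sigma M>0$. The range of $\hat g^2$ is at most $M^2+C\sigma M$. The normalized scores therefore differ by at least $\chi-C\sigma/M>0$. Comparing the softmax weights gives the claim. ∎

### A.6 The Proof of Lemma 6

Consider a decoy side $[a,a+\lambda]$, and let $\bar w$ be the mean of $w$ on it. Put
$$W(\tau)=\int_0^\tau\big(w(a+\lambda z)-\bar w\big)\,dz .$$
The gain at relative position $\tau$ is $(\varepsilon/D)|W(\tau)|/\sqrt{\tau(1-\tau)}$. Let $s(\lambda)=\lambda$ in the smooth case and $s(\lambda)=\log^{-2}(e/\lambda)$ in the continuous case. We claim that
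$$\max|W|\ge c\,s(\lambda),\qquad|W(\tau)-W(\tau')|\le C\,s(\lambda)\,|\tau-\tau'|^{3/4}.\tag{6}$$

In the smooth case $W(\tau)=-\lambda\tau(1-\tau)/2$, and (6) is immediate.

In the continuous case, let $\ell_0\ge1$ be the least integer with $P:=2\pi\cdot128^{-\ell_0}\le\lambda$. Then $P\ge\lambda/128$ and $\ell_0^{-2}\asymp s(\lambda)$. Average $w(z)\cos(128^{\ell_0}z)$ over a subinterval of length $P$.

The terms with $\ell>\ell_0$ vanish by orthogonality. For $\ell<\ell_0$, the function $\cos(128^\ell z)$ varies by at most $2\pi\cdot128^{\ell-\ell_0}$ on the subinterval, and $\ell^{-2}\le4^{\ell_0-\ell}\ell_0^{-2}$. The average is thus at least
$$\tfrac12\big(\tfrac12-\tfrac{2\pi}{31}\big)\ell_0^{-2}\ge\ell_0^{-2}/8.$$
Replacing $w$ by $w-\bar w$ and integrating by parts bounds the same average by $6\lambda\max|W|/P$. This proves the first part of (6).

For the second part, put $\omega=128^\ell\lambda$ and $d=|\tau-\tau'|$. Term $\ell$ contributes at most
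$$\ell^{-2}\min(\omega d,\,2d,\,4/\omega)\le4\ell^{-2}\min(\omega,\omega^{-1/4})\,d^{3/4}\le C\ell^{-2}128^{-|\ell-\ell_0|/4}d^{3/4}.$$
Summing over $\ell$, and using $\ell_0/\ell\le1+|\ell-\ell_0|$, proves (6).

Since $W(0)=W(1)=0$, (6) gives $M\asymp s(\lambda)$ and $g\le CM\min(\tau,1-\tau)^{1/4}$. So there is a constant $\tau_0$ such that $g\le M/2$ on $V=\{\tau\notin[\tau_0,1-\tau_0]\}$. By (6) again, $g\ge3M/4$ on an interval $U$ of relative length $c$.

By Lemma 5(a), some decoy side has length at least $e^{-L/(D-2)}/2$. That decoy has $M\ge c\kappa$. By (3) and Lemma 5(b), an empirically best decoy has both empirical and population maximum gain at least $c\kappa$. For this decoy, Lemma 5(c) with $b=0$ gives
$$\Pr(V)\le C\Pr(U)\le C\Pr(V^c).$$
Hence $\Pr(V^c)\ge c$. ∎

### A.7 The Proof of Lemma 7

We omit the common factor $\varepsilon/D$. Let $G(v)=\int_0^vu$. This function vanishes at all stripe endpoints and on $[\varepsilon,1]$. Computing the two label means gives
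$$g(v)=\frac{|\Gamma(v)|}{\sqrt{(v-a)(1-v)}},\qquad\Gamma(v)=G(v)-G(a)\frac{1-v}{1-a}.$$
On $[a,1]$ we have $\Gamma(a)=0$, $|\Gamma'|\le2\alpha_i$ and $|\Gamma|\le2\alpha_i\delta_i$. For $v\le1/2$, these bounds imply
$$g(v)\le3\alpha_i\sqrt{\delta_i}\,\min(\xi,1/\xi)^{1/2}.\tag{7}$$
For $v\ge1/2$, we have $\xi\ge1$ and $|\Gamma(v)|\le2\alpha_i\delta_i(1-v)$, so (7) holds there too.

The function $\Gamma-G$ is affine, and it equals $\Gamma$ at both ends of stripe $i+1$. So on the closure of that stripe,
$$2\max|\Gamma|\ge\max|G|=c_\phi\alpha_{i+1}\delta_{i+1}\ge c_\phi\alpha_i\delta_i/4 .$$
There $v-a\le2\delta_i$, and hence $M\ge c_\phi\alpha_i\sqrt{\delta_i}/12$. Together with (7) and the definition of $H$, this proves the displayed claims of the lemma.

It follows that $g\le M/2$ unless $\xi\in[1/H,H]$, so the maximum is attained in this range. By the choice of $i_*$,
$$a+2H\delta_i<z_{i+4H+1}<\varepsilon.\tag{8}$$
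As a function of $\xi$, the ratio $\Gamma/(\alpha_i\delta_i)$ is $2$-Lipschitz and bounded by $2$. Therefore $g/M$ is $C$-Lipschitz for $\xi\in[1/(2H),2H]$. This gives the required interval around the maximizer. ∎

### A.8 The Proof of Lemma 8

We treat (II) first. In both the continuous and the smooth case, $h\to\infty$ and $h\le CL$. Hence
$$N\le CL\log L\le L^2,\qquad \delta_i\ge c\theta^2/N\quad\text{for } i\le N.\tag{9}$$

**Step 1: the amplitudes.** Pass to a subsequence $n_1,n_2,\dots$ on which the values $h_r$ of $h$ strictly increase and satisfy $h_r\ge\sum_{s<r}\lceil L_s^2\rceil$. Let $e_0,e_1,\dots$ list the nonnegative integers in order, with each $h_r$ repeated $\lceil L_r^2\rceil$ extra times. Put $\alpha_i=2^{-e_i}$. For every $n$ in the subsequence,
$$\alpha_i\le\theta\kappa\quad\text{for } i\ge2h,\qquad\alpha_i\ge\theta\kappa/2\quad\text{for } i\le L^2.\tag{10}$$

In the smooth case $h_r\ge cL_r$, so $i\le Ce_i^3$. Thus $\alpha_i$ decays faster than any power of $\delta_i$. Every derivative of $u$ then tends to $0$ at $\varepsilon$, and $u$ is $C^\infty$.

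**Step 2: the path.** Fix $x\in Q$ and data in $\mathcal E$, and follow the path of $x$. For features 1 and 2, the *index* is the number $i$ of the stripe containing the left end $a$ of the side. Both indices start at $0$. A cut on such a feature is *good* if $(v-a)/\delta_i\in[1/H,H]$, and *bad* otherwise.

Stop following the path after a rejection, after a bad cut, or when an index exceeds $N$. All counts below refer to the draws made up to this time.

By (8), a good cut lies below $\varepsilon$. So $x$ enters the right child, the node stays intact, and the index rises by at most $4H$. It therefore suffices to show that stopping by a bad cut or by a large index has probability $o(1)$.

A good cut advances $a$ by at least $\delta_i/H$. So each of the two features is drawn at most $H$ times at each index.

**Step 3: bad cuts are unlikely.** Suppose feature 1 or 2 is drawn at index $i\le N$. Lemma 7, (9) and (10) give $M\ge c\theta^2\kappa/\sqrt N$. By (3),
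$$\sigma/M\le C\sqrt N/(\theta^2L)=o(\theta).$$
Let $U$ be the interval of Lemma 7. Its length $c\theta\delta_i$ is at least $c\theta^3/N$, which is of larger order than $\sigma$.

Divide the bad values into $V_1$, where $\xi\le1/\theta$, and $V_2$, where $\xi>1/\theta$. By Lemmas 5(b) and 7:

- for $V_1$, we have $\#V_1/\#U\le C\theta^{-2}$ and may take $\chi=3/4-2\theta$;
- for $V_2$, we have $\#V_2/\#U\le CN\theta^{-3}$ and may take $\chi=1-C\theta$.

Apply Lemma 5(c) with $b=\log(N^2/\theta^4)$. Condition (II) says that $b\le B_2/2$, and (9) gives $b\theta=O(1)$. The cut is therefore bad with probability at most
$$C\theta^{-2}e^{-3b/4}+CN\theta^{-3}e^{-b}\le C\theta/N .$$
There are at most $2H(N+1)$ draws of features 1 and 2. So a bad cut occurs with probability at most $C\theta$.

**Step 4: the path is short.** Call feature 1 or 2 *early* while its index is below $2h$, and *late* afterwards. By Lemma 7, (10), (3) and Lemma 5(b), a late feature has empirical gain at most $C\theta\kappa$. By Lemma 6, some decoy has empirical gain at least $c\kappa$. So the normalized score of a late feature is at most $C\theta^2\le\theta$.

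A feature of maximal score is therefore either early or a best decoy, and it is drawn with probability at least $1/D$. By Lemma 6, each draw has conditional probability at least $c$ of being an early draw or a balanced decoy cut.

There are at most $4Hh$ early draws. There are at most $CL$ balanced cuts, because every node has volume at least $e^{-L}/2$. Hence the expected total number of draws is at most $CL$.

**Step 5: the indices stay below $N$.** At each node, a late feature is drawn with probability at most
$$e^{-(1-\theta)B_1/2}\le e^2\big(e^{-B_1/2}+L^{-2}\big).$$
To check the inequality, distinguish whether $B_1/2\le2\log L$. By Step 4, the expected number of late draws is at most
$$C\big(Le^{-B_1/2}+1/L\big),\tag{11}$$
which is at most $C\theta N$.

Since $2h\le2\theta N$, an index can pass $N$ through good cuts only after at least $cN$ late draws. By Markov's inequality, this has probability at most $C\theta$.

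Thus $\mathcal N(x)$ is intact with probability at least $1-C\theta-2/n$, uniformly in $x\in Q$. This proves the lemma under (II).

Under (I), take $u\equiv0$. In an intact node, features 1 and 2 then have empirical gain at most $C\sigma$. Regard them as always late, and stop at the first draw of either. Step 4 and the bound (11) apply unchanged, and (11) tends to $0$. ∎

### A.9 The Proof of Theorem 2

We first check the hypothesis of Lemma 8.

For (a), use the continuous case, where $h\le C\log L$. Take a subsequence on which $\Lambda/\theta^4\to0$. If (I) holds on no further subsequence, then $Le^{-B_1/2}$ is bounded away from zero along it. Hence
$$N/\theta^2=O\big(\theta^{-4}Le^{-B_1/2}\big)=O\big(\Lambda/\theta^4\big)\,e^{B_2/4},$$
and (II) holds.

For (b), use the smooth case. The condition on $B_1$ gives (I). The condition on $B_2$ gives (II), because $N/\theta^2\le CL\log^3L$.

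Take $u$ and the subsequence from Lemma 8, and define the distribution by (2). Outside a set of volume $4\varepsilon$ we have $|f|\ge1-6\varepsilon$. So
$$R^*=\tfrac12\,\mathbb E\big(1-|f(X)|\big)\le5\varepsilon.$$

The mean of $f$ on an intact leaf is at least $\varepsilon$. On $\mathcal E$, the mean estimation label of that leaf is then at least $\varepsilon/2$, by Lemma 5(a). Such a leaf votes $-1$ with probability at most $e^{-B_3\varepsilon/4}$.

Thus each tree votes $-1$ at $x$ with probability $o(1)$, uniformly in $x\in Q$. By Markov's inequality for the fraction of such votes, the forest returns $-1$ with at most twice this probability, whatever $t$ is. Along the subsequence,
$$R_n\ge\Pr(Y=-1,\,X\in Q)-o(1)\ge\frac{1-3\varepsilon}2-2\varepsilon-o(1).\qquad∎$$

### A.10 The Proof of Theorem 3

Fix $\zeta\in(0,1)$ and an integer $s_0\ge1$. Condition on data with $\Delta\le e^{-0.45L}$, an event whose probability tends to $1$. The $o(1)$ terms below are uniform over such data.

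Let $A_d$ be the node of $X$ at depth $d$ of the unpruned tree, kept constant after a leaf is reached. Let $T$ be the first depth with $\mu(A_T)\le\zeta$. Nodes of larger mass contain many structure points, so $T$ is finite.

**Step 1: the actual tree reaches depth $T+s_0$.** A split with relative masses $p,1-p$ multiplies the expected mass of the node of $X$ by $p^2+(1-p)^2\le1-\min(p,1-p)$. Before time $T$, Lemma 3 gives
$$\mathbb E\min(p,1-p)\ge e^{-L/16}/8-C\Delta/\zeta\ge e^{-L/16}/16.$$
Hence $\Pr(T>e^{L/12})\to0$.

At each step, $X$ enters a child of relative mass below $\rho<1/2$ with probability at most $\rho$. Use $\rho=e^{-L/10}$ up to time $T$, and $\rho=1/L$ for the next $s_0$ steps. With probability $1-o(1)$, all nodes up to $A_{T+s_0}$ then have mass at least $e^{-L/9}$.

By (5), a rejection at such a node has probability at most $Ce^{(1/8+1/9-0.45)L}$. The sum over $e^{L/12}+s_0$ steps tends to $0$. So $\mathcal N(X)\subseteq A_{T+s_0}$ with probability $1-o(1)$.

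**Step 2: at some depth the best decrease is small.** The Gini decrease of a split is $\sum_y\gamma_y^2/(p(1-p))$. Here $\gamma_y$ is the covariance, within the node, of $\mathbf 1\{Y=y\}$ and $\mathbf 1\{X_j\le v\}$. The map $(\gamma,p)\mapsto\gamma^2/(p(1-p))$ is Lipschitz on the convex set $\{|\gamma|\le p(1-p)\}$, which contains all such pairs.

This has two consequences. On nodes of mass at least $e^{-L/9}$, empirical and population decreases differ by $o(1)$. Also, the empirical decrease is Lipschitz in the relative rank $r/m$.

Let $J(A)$ be the largest population decrease in such a node $A$, and $\hat J$ the largest empirical one. A feature attaining $\hat J$ is drawn with probability at least $1/2$. At least a fraction $c\hat J$ of its candidates have decrease at least $\hat J/2$. The softmax weights increase with the decrease, so the softmax average is at least the uniform average. The drawn split therefore has expected population decrease at least $cJ(A)^2-o(1)$.

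The expected population decreases are the expected squared increments of the vector martingale $(\bar\eta_y(A_d))_y$. They sum to at most $1$. So for some $s<s_0$,
$$\mathbb E\,J(A_{T+s})^2\le C/s_0+o(1).$$
As $X$ varies, the nodes $A_{T+s}$ form a partition $\mathcal P$ into cells of mass at most $\zeta$.

**Step 3: a small decrease implies a small variance.** Fix $y$ and $\varepsilon>0$. Choose $\tilde\eta$ with values in $[0,1]$, constant on the cells of a grid of mesh $1/q$, such that $\|\eta_y-\tilde\eta\|_{L^1(\mu)}\le\varepsilon$.

Let $D=2$. Fewer than $\zeta^{-1/2}$ cells of $\mathcal P$ have area above $\sqrt\zeta$, so their total mass is at most $\sqrt\zeta$. Every other cell has a side of length at most $\zeta^{1/4}$. If that side contains a grid value, the cell lies within $\zeta^{1/4}$ of a grid line. Since the marginals are atomless, the total mass of these two kinds of cells is at most some $\omega_q(\zeta)$ that tends to $0$ with $\zeta$.

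On each remaining cell $A$, and on every cell if $D=1$, the function $\tilde\eta$ depends on one coordinate only. It has at most $q$ jumps, each of size at most $1$. Hence $\operatorname{Cov}_A(\eta_y,\tilde\eta)\le q\sqrt{J(A)}$, and
$$\operatorname{Var}_A(\eta_y)\le q\sqrt{J(A)}+\mathbb E_A|\eta_y-\tilde\eta| .$$

By Step 1, the cells of $\mathcal P$ are unions of leaves, except for cells of expected total mass $o(1)$. Refinement reduces squared error, so
$$\limsup_n\mathbb E\big(\eta_y(X)-\bar\eta_y(\mathcal N(X))\big)^2\le\varepsilon+q\,(C/s_0)^{1/4}+\omega_q(\zeta).$$
Let $s_0\to\infty$ and $\zeta\to0$, and then let $\varepsilon\to0$. Lemma 2 completes the proof. ∎
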